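# MCbiF Modules: Characterising the 2-Parameter Persistent Homology of Multiscale Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusterings of a dataset at successive scales need not form a hierarchy. The Multiscale Clustering Bifiltration (MCbiF) of Schindler and Barahona assigns to such a sequence of partitions a 2-parameter persistence module in each dimension $k$, and their structure theorem states that these modules are block-decomposable. We show that this statement fails in every dimension $k\ge1$, and we replace it. For $k\ge2$ we give a complete characterisation: over a prime field, a module is the $k$-dimensional MCbiF homology of a sequence of partitions if and only if it vanishes on all windows of at most $k$ partitions. No additional scales are needed, and the sequence can be taken coarse-graining. Dimension one behaves differently. Its modules are wild, but they obey a graph-theoretic constraint that rules out the analogous characterisation, however many scales are inserted. We also determine the possible Hilbert functions in every dimension.

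## 1 Introduction

Temporal community detection, topic modelling and diffusion-based clustering all produce sequences of partitions in which clusters may merge and later split. Schindler & Barahona (2026) encode such a sequence by the MCbiF and use the Hilbert functions of its multiparameter persistent homology (MPH) as features. Their structure theorem (Proposition 27) asserts that the MPH is finitely presented and block-decomposable in every dimension. This would give every MCbiF a barcode, stable in the sense of Bjerkevik (2021). Here we ask *which persistence modules actually arise from sequences of partitions*.

**Problem definition.** Let $\theta=(\theta_1,\dots,\theta_M)$ be a sequence of partitions of a non-empty finite set $X$. A *window* is a set of consecutive integers $W=[i,j]\subseteq[1,M]$, of length $|W|=j-i+1$. The windows form a poset $P$ under inclusion. The MCbiF consists of the complexes
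$$K^W=K^{i,j}:=\bigcup_{r\in W}\ \bigcup_{C\in\theta_r}2^C .$$
We fix a prime field $\mathbb F$, that is, $\mathbb Q$ or $\mathbb F_p$. A *module* is a functor from $P$ to finite-dimensional $\mathbb F$-vector spaces. We write $\mathcal H_k(\theta)$ for the module $W\mapsto H_k(K^W;\mathbb F)$ and $\mathrm{HF}_k$ for its pointwise dimension. A module is *$k$-realisable* if it is isomorphic to some $\mathcal H_k(\theta)$. Our aim is to describe the $k$-realisable modules.

**Remark 1.** Homology over any other field is obtained from its prime field by extending scalars, so nothing is lost by this choice of coefficients. We allow consecutive partitions to coincide. By Proposition 3, this makes no difference for $k\ge1$.

**Contributions.** Our main result, Theorem 7, characterises the $k$-realisable modules for every $k\ge2$ and every $M$. We show that, for $k\ge1$, block-decomposability holds only when the module is free (Proposition 4). In dimension one we prove wildness (Proposition 9) and a rigidity theorem (Theorem 10), which shows that the hypothesis $k\ge2$ in Theorem 7 cannot be weakened. Propositions 6 and 9 characterise the Hilbert functions in all dimensions.

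## 2 Related Work

**Persistence of Sequences of Partitions.** The MCbiF extends the 1-parameter filtration of Schindler & Barahona (2025). Earlier, Kim & Mémoli (2018) associated a 2-parameter module with a time-varying partition, or *formigram*, by taking finest common coarsenings over intervals. Using results of Botnan & Lesnick (2018), they proved it block-decomposable. This is essentially the case $k=0$ of the MCbiF. We include that case for completeness and do not claim its block decomposition as new.

**Realisation of Persistence Modules.** Over a prime field, every finitely generated multiparameter module is the homology, in any positive dimension, of some multifiltered complex (Carlsson & Zomorodian, 2009; Harrington et al., 2019). One attaches a sphere for each generator and a cell for each relation. We follow the same general plan, but their construction chooses the grade of each cell freely. In an MCbiF the $M$ complexes on the diagonal determine all the others, and parts of a cell are visible before the cell is complete. Theorem 10 shows that this is a real obstruction. Obstructions to realisation in dimension zero were studied by Brodzki et al. (2020) and Bauer et al. (2025).

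## 3 The Persistence Modules of the MCbiF

We use the nerve-based form of the MCbiF (Schindler & Barahona, 2026, Section 3.2), in the language of balanced complexes and rank selection (Stanley, 1979).

**Definition 2 (Coloured complex).** A *coloured complex* is a non-empty finite simplicial complex $\Delta$ whose vertices have colours in $[1,M]$, with no colour repeated in a simplex. Let $\Delta_W$ be the subcomplex induced by the vertices with colours in $W$. We write $\mathcal H_k(\Delta)$ for the module $W\mapsto H_k(\Delta_W)$.

**Proposition 3.** *Let $k\ge1$. A module is $k$-realisable iff it is isomorphic to $\mathcal H_k(\Delta)$ for a coloured complex $\Delta$. In that case it is realised by a sequence with $|\theta_1|>\dots>|\theta_M|$.*

The proof is in Appendix B.1. Since $\dim\Delta_W\le|W|-1$, every $k$-realisable module $F$ satisfies
$$F(W)=0\quad\text{whenever } |W|\le k. \tag{1}$$

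### 3.1 When Is the MCbiF Block-Decomposable?

Regard $P$ as a subset of $[1,M]^{\mathrm{op}}\times[1,M]$. A *block* is the part in $P$ of a product of two downsets, a product of two upsets, or a horizontal or vertical band. A module is *block-decomposable* if it is a direct sum of indicator modules of blocks. For a window $I$, let $\mathbb F_{\uparrow I}$ and $\mathbb F_{\downarrow I}$ be the indicator modules of $\{W\supseteq I\}$ and $\{W\subseteq I\}$. A direct sum of modules $\mathbb F_{\uparrow I}$ is *free*.

**Proposition 4.** *Let $k\ge1$. Then $\mathcal H_k(\theta)$ is block-decomposable iff it is free. If some $\theta_r$ equals $\{X\}$, then $\mathcal H_k(\theta)$ is block-decomposable iff it is zero.*

**Example 5.** Take the partitions $12|3$, $1|23$, $13|2$, $123$ of three elements. Then $K^{1,3}$ is a hollow triangle and $K^{1,4}$ is a solid one, so $\mathcal H_1(\theta)$ is not block-decomposable. Apart from an initial partition into singletons, this is the sequence in Figure 1 of Schindler & Barahona (2026).

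The proof of their Proposition 27 uses the identity $\tilde K^{t,t'''}=\tilde K^{t,t''}\cup\tilde K^{t',t'''}$ for the nerves, where $t<t'<t''<t'''$. However, an edge between clusters at scales $t$ and $t'''$ lies in neither complex on the right. Their finite presentation statement is unaffected, as are their experiments, which use only Hilbert functions. In dimension zero their conclusion holds, in the following precise form.

**Proposition 6.** *The $0$-realisable modules are exactly the sums $\bigoplus_{I\in P}\mathbb F_{\downarrow I}^{\,\mu(I)}$ with $\mu([1,M])\ge1$. Setting $\mathrm{HF}_0=0$ outside $P$, the multiplicities are*
$$\mu([p,q])=\mathrm{HF}_0(p,q)-\mathrm{HF}_0(p-1,q)-\mathrm{HF}_0(p,q+1)+\mathrm{HF}_0(p-1,q+1).$$

Both propositions are proved in Appendix B.2.

### 3.2 A Complete Characterisation in Dimensions $k\ge2$

From dimension two onwards, the dimension bound (1) is the only constraint.

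**Theorem 7.** *Let $k\ge2$ and $M\ge1$. A module $F$ is $k$-realisable iff $F(W)=0$ for all windows with $|W|\le k$. The realising sequence has exactly $M$ partitions and can be chosen with strictly decreasing numbers of clusters.*

The proof, in Appendix B.3, has three steps. First, the windows of lengths $k+1$ and $k+2$ form a zigzag, and we realise its interval summands by chains of punctured cross-polytopes. Second, we represent the resulting classes in all longer windows by boundaries of simplices, called *ports*, which can be moved without changing the module. Third, we impose each relation by gluing a punctured sphere along ports.

**Corollary 8.** *Let $k\ge2$. (i) All $k$-realisable modules are block-decomposable iff $M\le k+1$. (ii) All are interval-decomposable iff $M\le k+2$. (iii) For $M\ge k+5$ they are wild, in the sense that their classification contains that of pairs of matrices up to simultaneous conjugation.*

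### 3.3 Wildness and Rigidity in Dimension One

Dimension one records the 1-conflicts of Schindler & Barahona (2026). Its Hilbert functions are as unconstrained as those in higher dimensions, and its modules are also wild.

**Proposition 9.** *(i) For $k\ge1$, a function $h:P\to\mathbb N_0$ is the function $\mathrm{HF}_k$ of some sequence iff $h(W)=0$ whenever $|W|\le k$.*

*(ii) Let $C$ be a window of length $3$. Every module on $\{W\supseteq C\}$ with surjective structure maps is the restriction of a $1$-realisable module. In particular, the $1$-realisable modules are wild for $M\ge11$.*

Nevertheless, the structure maps are constrained. Fix a scale $m$. For $i\le m\le j$, define
$$\overline{\mathcal H}(i,j):=\operatorname{coker}\big(H_1(K^{i,m})\oplus H_1(K^{m,j})\to H_1(K^{i,j})\big).$$
This module records the 1-conflicts that need partitions on both sides of $m$.

**Theorem 10.** *(i) The spaces $\overline{\mathcal H}(i,j)$ have bases in which all horizontal and vertical structure maps have entries in $\{0,1,-1\}$.*

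*(ii) There is an absolute constant $c$ with the following property. Let $d\ge2$, and consider all restrictions of modules $\overline{\mathcal H}$ to $n$ values of $i$ and $n$ values of $j$, for all $X$, $M$, $\theta$ and $m$. Those of pointwise dimension at most $d$ fall into at most $d^{\,cn^2d}$ isomorphism classes.*

For $n=5$, the number of all modules of pointwise dimension at most $d$ grows at least exponentially in $d^2$. This gives the following.

**Corollary 11.** *For every prime field and every $M\ge11$, some module vanishing on all windows of length at most $M-5$ is not $1$-realisable. It is not even the restriction, to $M$ chosen scales, of the module $\mathcal H_1$ of a longer sequence.*

The proofs for this subsection are in Appendix B.4.

## 4 Conclusion

The MPH of the MCbiF has three regimes. In dimension zero it is block-decomposable and determined by its Hilbert function. In dimension one it is wild but constrained. In dimensions $k\ge2$ it is arbitrary subject to (1). Feature maps for positive dimensions should therefore not assume that a barcode exists.

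**Limitations and future work.** We characterise the Hilbert functions in dimension one, but not the modules themselves. We also treat one dimension at a time. Describing which families $(\mathcal H_k)_{k\ge0}$ arise from a single sequence remains open, as does the least size of $X$ needed for a given module.

# Appendices

## A Summary of Results

| Dimension | Realisable modules | Block-decomposable | Hilbert functions |
|---|---|---|---|
| $k=0$ | sums of $\mathbb F_{\downarrow I}$ that include $I=[1,M]$ | always | $\mu\ge0$ and $\mu([1,M])\ge1$ |
| $k=1$ | wild, constrained by Theorem 10 | iff free | all that vanish on the diagonal |
| $k\ge2$ | all that satisfy (1) | iff free | all that vanish at lengths $\le k$ |

## B Proofs

We write $*$ for the join of complexes and orient simplices by increasing colour. We use Gabriel's theorem (1972) that a finite-dimensional representation of a finite zigzag is a direct sum of interval representations.

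### B.1 Proof for Section 3

*Proof of Proposition 3.* Given $\theta$, let $\tilde K$ be the nerve of the family of all clusters, with the clusters of $\theta_r$ coloured $r$. This is a coloured complex. Sending a simplex of $\tilde K_W$ to the intersection of its clusters gives an order-reversing map from the face poset of $\tilde K_W$ to that of $K^W$, natural in $W$. The preimage of $\{\sigma':\sigma'\supseteq\sigma\}$ is the face poset of the full simplex on the clusters containing $\sigma$. By Quillen's fibre lemma, a poset map for which all these preimages are contractible is a homotopy equivalence (Björner, 1995). Hence $\mathcal H_k(\theta)\cong\mathcal H_k(\tilde K)$.

Conversely, given $\Delta$, let $X$ be its set of non-empty simplices. The clusters of $\theta_r$ are the sets $\{\sigma:v\in\sigma\}$ for the vertices $v$ of colour $r$, together with a singleton $\{\sigma\}$ for each $\sigma$ that misses colour $r$. The nerve is obtained from $\Delta$ by extending each $\sigma$ to a full simplex, with one private vertex of each missing colour. In any window, this simplex is empty, attached along a face, or a separate component. So $\mathcal H_k$ is unchanged for $k\ge1$.

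Finally, add a disjoint set carrying a hierarchical sequence whose number of clusters drops by more than $|X|$ at each step. This only adds disjoint full simplices to each $K^W$, and the total number of clusters becomes strictly decreasing. ∎

### B.2 Proofs for Section 3.1

*Proof of Proposition 4.* Free modules are block-decomposable. Conversely, by (1), no block in a decomposition of $\mathcal H_k(\theta)$ contains a window $[r,r]$. A band or a product of downsets that contains $[i,j]$ also contains $[i,i]$ or $[j,j]$. A product of upsets has the form $\{i\le a,\ j\ge b\}$, and it contains $[a,a]$ unless $a<b$. Thus every summand is some $\mathbb F_{\uparrow[a,b]}$.

If some $\theta_r=\{X\}$, then $K^{1,M}$ is a simplex. A free module that vanishes at $[1,M]$ is zero. ∎

*Proof of Proposition 6.* Let $U_r\subseteq\mathbb F^X$ be spanned by the differences $x-y$ with $x,y$ in one cluster of $\theta_r$. Then $H_0(K^W)=\mathbb F^X/\sum_{r\in W}U_r$. This is the colimit of the values on the windows of length at most $2$ inside $W$.

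The windows of length at most $2$ form a zigzag. All its maps are surjective, so each interval summand begins at some $[p,p]$ and ends at some $[q,q]$. The colimit of this summand inside $W$ is $\mathbb F$ if $W\subseteq[p,q]$ and zero otherwise. This gives the decomposition. Inverting $\mathrm{HF}_0(W)=\sum_{I\supseteq W}\mu(I)$ gives the formula, and $\mu([1,M])=\mathrm{HF}_0(1,M)\ge1$.

Conversely, given windows $I_0=[1,M],I_1,\dots,I_n$, take $X=\{x_0,\dots,x_n\}$. For $l\ge1$, let $x_l$ be a singleton of $\theta_r$ if $r\in I_l$, and put it in the cluster of $x_0$ otherwise. Then $\mathrm{HF}_0(W)=\#\{l\ge0:I_l\supseteq W\}$, which determines the module. ∎

### B.3 Proofs for Section 3.2

Throughout, $k\ge2$. The Mayer–Vietoris sequence gives the following rule.

**(G)** If $H_{k-1}(A\cap B)=0$, then $H_k(A\cup B)$ is the pushout of $H_k(A)\leftarrow H_k(A\cap B)\to H_k(B)$.

Since $k\ge2$, this applies whenever $A\cap B$ is empty or has contractible components.

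Fix *base vertices* $o_1,\dots,o_M$, with $o_r$ of colour $r$, and let $O$ be the full simplex on them. A coloured complex is *based* if it contains $O$.

**Definition 12 (Port).** Let $\Delta$ be based. A *port at $J=[i,j]$* is a vertex set $\tau=\{o_i,o_j\}\cup\rho$ such that:

- $\rho$ consists of $k$ non-base vertices, called *inner*, with distinct colours strictly between $i$ and $j$;
- all proper subsets of $\tau$ lie in $\Delta$.

Its *class* is $[\partial\tau]\in H_k(\Delta_J)$. We call $\Delta$ *ported* if, for every $J$ with $|J|\ge k+3$, the classes of the ports at $J$ span $H_k(\Delta_J)$.

#### B.3.1 Moving ports

**Lemma 13.** *Let $\tau$ be a port at $J=[i,j]$. Let $x\in\tau$ and $w$ be as in one of the following cases.*

- *(Slide) The vertex $x$ is inner, and $w$ is a new vertex whose colour lies strictly between $i$ and $j$ and is unused in $\tau$.*
- *(Stretch) Either $(x,w)=(o_j,o_{j+1})$ or $(x,w)=(o_i,o_{i-1})$, and*
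$$\sigma\subseteq\tau,\quad\sigma\cup\{w\}\in\Delta\quad\Longrightarrow\quad\sigma\cup\{x,w\}\in\Delta. \tag{2}$$

*Then we can add subsets of $\tau\cup\{w\}$ to $\Delta$, without changing $\mathcal H_k$, so that $\tau'=(\tau\setminus\{x\})\cup\{w\}$ becomes a port. Its class is, up to sign, the image of the class of $\tau$.*

*Proof.* Let $N=\{\sigma\subseteq\tau:\tau\setminus\{x\}\not\subseteq\sigma\}$. This is a subcomplex of $\Delta$ and a cone with apex $x$. Put $\Delta'=\Delta\cup(w*N)$. It contains all proper subsets of $\tau'$, and all $(k+2)$-element subsets of $\tau\cup\{w\}$ except possibly $\tau$ and $\tau'$. The claim about classes therefore follows from $\partial\partial(\tau\cup\{w\})=0$.

Only windows $W$ containing the colour of $w$ are affected.

For a slide, we attach a cone over $N_W$. If $W\supseteq J$, then $N_W=N$ is contractible. Otherwise $W$ misses $i$ or $j$, so $N_W$ is a full simplex or empty. In each case $H_k$ is unchanged.

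For a stretch, if $W$ misses the colour of $x$, then it misses $J$ and nothing is added. Otherwise the cone $w*N_W$ meets $\Delta_W$ in $N_W\cup(w*L_W)$, where $L=\{\sigma\in N:\sigma\cup\{w\}\in\Delta\}$. By (2), this intersection is a cone with apex $x$. So $H_k$ is unchanged by (G). ∎

If $|J|\ge k+3$, some colour strictly between $i$ and $j$ is always unused in a port at $J$. We can therefore *refresh* the port. First slide each inner vertex once. Then slide any inner vertex with colour outside $[i+1,i+k]$ to an unused colour in that range. The resulting port has the same class up to sign, and its inner vertices are new, with colours $i+1,\dots,i+k$. The added simplices involve only new vertices and vertices of the original port.

#### B.3.2 Generators

Let $Z$ be the zigzag of windows $e_a=[a,a+k]$ and $f_a=[a,a+k+1]$, with $e_a\subset f_a\supset e_{a+1}$. For a representation $G$ of $Z$, define the module
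$$\widehat G(W):=\operatorname{colim}_{U\in Z,\ U\subseteq W}G(U).$$
It agrees with $G$ on $Z$ and vanishes at lengths at most $k$. The construction commutes with direct sums.

**Lemma 14.** *Each of the following is isomorphic to $\mathcal H_k$ of a ported complex:*

*(a) $\widehat{\mathbb F_\gamma}$, where $\mathbb F_\gamma$ is the interval representation of an interval $\gamma$ of $Z$;*

*(b) $\mathbb F_{\uparrow I}$, where $|I|\ge k+3$.*

*Proof.* **Step 1: the complex for (a).** Let $e_p,\dots,e_q$ be the windows of length $k+1$ in $\gamma$. If $\gamma=\{f_a\}$, set $(p,q)=(a+1,a)$. Thus $f_a\in\gamma$ for $p\le a<q$, and possibly for $a=p-1$ or $a=q$.

Take the base vertices and one further vertex $g_r$ of each colour $r\in[p,q+k]$. Let $D^\circ$ consist of all vertex sets with distinct colours that lie in a window of length at most $k+2$, except for the maximal sets
$$\tau_a=\{o_a,g_{a+1},\dots,g_{a+k},o_{a+k+1}\}\quad(f_a\in\gamma),$$
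$$\bar\tau_a=\{g_a,\dots,g_{a+k+1}\}\quad(p\le a<q).$$
Put $D=D^\circ\cup O$, $Q_a=D_{e_a}$ and $T_a=D_{f_a}$. We call the sets $\tau_a$ the *initial ports*.

If $e_a\in\gamma$, then $Q_a$ is a join of $k+1$ pairs of points, hence a $k$-sphere. Otherwise it is a cone. In both cases $H_{k-1}(Q_a)=0$.

There are three cases for $T_a$:

- If $f_a\notin\gamma$, it is a cone.
- If $p\le a<q$, it is a $(k+1)$-sphere with the facets $\tau_a$ and $\bar\tau_a$ removed.
- For any other $f_a\in\gamma$, it is a $(k+1)$-dimensional cone with the facet $\tau_a$ removed.

In the last two cases, $H_k(T_a)$ is one-dimensional and spanned by $[\partial\tau_a]$. If $e_a,f_a\in\gamma$, then $Q_a$ bounds the ball $Q_a*o_{a+k+1}$, from which only $\tau_a$ was removed. Hence $[Q_a]=\pm[\partial\tau_a]$. If $f_a,e_{a+1}\in\gamma$, the ball $o_a*Q_{a+1}$ gives $[Q_{a+1}]=\pm[\partial\tau_a]$ in the same way. Thus $\mathcal H_k(D)|_Z\cong\mathbb F_\gamma$.

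For $|W|\ge k+3$, the complex $D^\circ_W$ is the union of the $T_a$ with $f_a\subseteq W$. Each one after the first meets the union of its predecessors in $Q_a$. Repeated use of (G) identifies $H_k(D^\circ_W)$ with $\widehat{\mathbb F_\gamma}(W)$, through the maps induced by inclusion.

The intersection $O\cap D^\circ_W$ is a chain of simplices, each meeting the union of its predecessors in a non-empty face. It is contractible, so adding $O_W$ does not change $H_k$. Therefore $\mathcal H_k(D)\cong\widehat{\mathbb F_\gamma}$.

**Step 2: the complex for (b).** Choose $\tau$ as in Definition 12 for the window $I$, with new inner vertices, and let $D=O\cup\partial\tau$. If $W\supseteq I$, then $D_W$ is a $k$-sphere glued to a simplex along an edge. Otherwise its components are contractible. So $\mathcal H_k(D)\cong\mathbb F_{\uparrow I}$. Here $\tau$ is the only initial port.

**Step 3: making $D$ ported.** Let $|J|\ge k+3$. In both cases, $H_k(D_J)$ is spanned by the image of the class of any initial port whose window lies in $J$, and it is zero if there is no such port.

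Go through the windows $J=[i,j]$ that strictly contain the window of an initial port, in order of increasing length. At least one of $[i,j-1]$ and $[i+1,j]$ already has a designated port $\tau$, either initial or constructed earlier. Stretch $\tau$ to $J$, refresh it, and designate the result as the port at $J$. This step adds only simplices with colours in $J$. By Lemma 13, the procedure yields a ported complex with the same module, provided that (2) holds at every stretch.

By symmetry, suppose that $\tau$ is at $[i,j-1]$, so $(x,w)=(o_{j-1},o_j)$. Let $\sigma\subseteq\tau$, with $\sigma\cup\{w\}$ in the current complex. If $\sigma$ has only base vertices, then $\sigma\cup\{x,w\}\in O$. So assume that $\sigma$ contains an inner vertex.

Suppose first that $\tau$ is not one of the $\tau_a$. When $\tau$ was constructed, its inner vertices were new, and all their neighbours had colours in $[i,j-1]$. Since then they can only have been used in the step for $[i-1,j-1]$. None of them is adjacent to $o_j$, a contradiction.

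Hence $\tau=\tau_a$ with $a=i$, and $|J|=k+3$. No simplex outside $O$ contains both colours $i$ and $j$ yet. Indeed, simplices of $D^\circ$ lie in shorter windows, and no window treated earlier contains $J$. Thus $o_i\notin\sigma$, and
$$\sigma\cup\{x,w\}\subseteq\{g_{a+1},\dots,g_{a+k},o_{a+k+1},o_{a+k+2}\}.$$
The set on the right is neither $\tau_{a+1}$ nor $\bar\tau_{a+1}$, so it lies in $D^\circ$. This proves (2). ∎

#### B.3.3 Relations

**Lemma 15.** *Let $\Delta$ be ported, let $|J|\ge k+3$, and let $z\in H_k(\Delta_J)$. Then there is a ported complex $\Delta'\supseteq\Delta$ such that inclusion induces $\mathcal H_k(\Delta)/\langle z\rangle\cong\mathcal H_k(\Delta')$, where $\langle z\rangle$ is the submodule generated by $z$.*

*Proof.* Write $J=[i,j]$ and assume $z\ne0$. Since $\mathbb F$ is prime, after rescaling $z$ we can write
$$z=\sum_{t=1}^n\varepsilon_t[\partial\tau_t],\qquad\varepsilon_t=\pm1,$$
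where the $\tau_t$ are ports at $J$, with repetitions allowed. Refresh each term separately and absorb the signs. We may then assume that $\tau_t=\{o_i,o_j\}\cup\rho_t$, where each $\rho_t$ has colours $i+1,\dots,i+k$. The sets $\rho_t$ are pairwise disjoint, and no edge of $\Delta$ joins two of them.

Take a triangulated $(k-1)$-sphere with $n$ pairwise disjoint facets. Let $B$ be its barycentric subdivision, in which the barycentre of an $l$-dimensional face has colour $i+1+l$. Adjacent facets of $B$ have opposite coefficients in its fundamental cycle. Since $k\ge2$, the $t$-th subdivided facet therefore contains a facet of $B$ with coefficient $\varepsilon_t$. Identify that facet with $\rho_t$, respecting colours, and let all other vertices of $B$ be new.

Let $w$ be a new vertex of colour $i+k+1<j$. Form the coloured $(k+1)$-sphere
$$S=\partial\{o_i,o_j,w\}*B.$$
Up to a common sign, its fundamental cycle has coefficient $\varepsilon_t$ on $\tau_t$. Let $R$ be $S$ with the facets $\tau_1,\dots,\tau_n$ removed, and put $\Delta'=\Delta\cup R$.

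A simplex of $R$ that lies in $\Delta$ uses only $o_i$, $o_j$ and vertices of a single $\rho_t$. Hence $E:=\Delta\cap R=\bigcup_t\partial\tau_t$. We now apply (G) in each window $W$.

*Case $W\supseteq J$.* Here $E_W$ consists of $n$ spheres of dimension $k$ glued along a common edge. So $H_{k-1}(E_W)=0$, and $H_k(E_W)$ has basis $[\partial\tau_t]$. The exact sequence of the pair $(S,R)$ shows that $H_k(R)$ is the quotient of $H_k(E_W)$ by $\sum_t\varepsilon_t[\partial\tau_t]$. Thus $H_k(\Delta'_W)$ is the quotient of $H_k(\Delta_W)$ by the image of $z$.

*Case $W\not\supseteq J$.* Here $W$ misses $i$ or $j$. So $E_W$ is a possibly empty union of full simplices, which are either pairwise disjoint or meet only in one common vertex. Also, $R_W$ is the join of $B_W$ with a possibly empty full simplex. It is therefore a cone or has dimension at most $k-1$. Hence $H_{k-1}(E_W)=H_k(E_W)=H_k(R_W)=0$, and $H_k$ is unchanged.

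Finally, ports of $\Delta$ remain ports of $\Delta'$, and $\mathcal H_k(\Delta)\to\mathcal H_k(\Delta')$ is surjective. So $\Delta'$ is ported. ∎

*Proof of Theorem 7.* Necessity is (1). Conversely, let $F$ satisfy (1), and write $F|_Z\cong\bigoplus_\gamma\mathbb F_\gamma$. The structure maps of $F$ induce a morphism $\bigoplus_\gamma\widehat{\mathbb F_\gamma}\to F$, which is an isomorphism on windows of length at most $k+2$. Add finitely many summands $\mathbb F_{\uparrow I}$ with $|I|\ge k+3$ to obtain a surjection $\varphi:F'\to F$. Its kernel vanishes on windows of length at most $k+2$.

Glue together, along $O$, the complexes that Lemma 14 provides for the summands of $F'$. If there are none, take $O$ itself. By (G), the result is a ported complex with module $F'$. The kernel of $\varphi$ is generated by finitely many elements at windows of length at least $k+3$. Applying Lemma 15 to their images in turn gives a coloured complex with module $F'/\ker\varphi\cong F$. Proposition 3 completes the proof. ∎

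For the remaining results we recall a classical encoding. Given pairwise incomparable windows $J_l$ and subspaces $V_l$ spanning a space $V$, define a module by
$$F(W)=\sum_{J_l\subseteq W}V_l, \tag{3}$$
with inclusions as structure maps. Morphisms between such modules are the linear maps of the ambient spaces that respect the subspaces.

For $s\times s$ matrices $A$ and $B$, consider five subspaces of $\mathbb F^s\oplus\mathbb F^s$: the two summands, the diagonal, and the graphs of $A$ and $B$. An automorphism preserving the first three has the form $g\oplus g$. Two such systems are therefore isomorphic exactly when the pairs $(A,B)$ are simultaneously conjugate.

*Proof of Corollary 8.* (i) If $M\le k+1$, only $[1,M]$ can carry homology, so the module is free. For larger $M$, Theorem 7 realises the one-dimensional module supported only at $e_1$. This is not free, so Proposition 4 applies.

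(ii) If $M\le k+2$, the support lies in the zigzag $Z$. For larger $M$, apply (3) to three distinct lines in a plane, placed at $e_1,e_2,e_3$. This module has only scalar endomorphisms and has a two-dimensional value. It is thus indecomposable and not an interval module.

(iii) Apply (3) to the five subspaces above, placed at $e_1,\dots,e_5$. ∎

### B.4 Proofs for Section 3.3

*Proof of Proposition 9.* (i) Necessity is (1). Disjoint unions of coloured complexes add Hilbert functions. It therefore suffices to realise the indicator function of one window $I=[a,b]$ with $|I|\ge k+1$.

Take a join of $k+1$ pairs of points, using $k+1$ colours in $I$ that include $a$ and $b$. Join it with one vertex of colour $a-1$ and one of colour $b+1$, whenever these colours exist. At $I$ we obtain a $k$-sphere. In any other window we obtain a cone or a complex of dimension less than $k$.

(ii) Write $C=[a,a+2]$. The given module has the form
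$$W\mapsto\mathbb F^d/\operatorname{span}\{z_t:J_t\subseteq W\}$$
for finitely many integer vectors $z_t$ and windows $J_t\supsetneq C$. Take a wedge of $d$ circles. For each $t$, attach a cylinder along one end to a loop of class $z_t$, and call the other end $S_t$. Triangulate this 2-complex, subdivide it barycentrically, and colour it with $a,a+1,a+2$.

Let $J_t=[i,j]$. If only one of $i,j$ lies outside $C$, cone off $S_t$ with a new vertex of that colour. Otherwise, split $S_t$ into two arcs $\alpha,\alpha'$ with common endpoints $y,y'$. Take new vertices $u,v$ of colours $i,j$, and add $u*\alpha$, $v*\alpha'$ and the triangles $\{u,v,y\}$, $\{u,v,y'\}$.

Let $W\supseteq C$. If $W\supseteq J_t$, we have attached a disc along $S_t$. Otherwise we have attached at most a cone over an arc. This gives the required module.

For $M\ge11$, the five incomparable windows $J_l=[l,M-5+l]$, $1\le l\le5$, contain $C=[5,7]$. The modules $W\mapsto V/\sum_{J_l\subseteq W}V_l$ then encode all systems of five subspaces, which proves wildness. ∎

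*Proof of Theorem 10.* (i) We have $K^{i,j}=K^{i,m}\cup K^{m,j}$. Define a bipartite multigraph $\Gamma(i,j)$ as follows. Its left vertices are the components of $K^{i,m}$, and its right vertices are the components of $K^{m,j}$. Its edges, oriented from left to right, are the components of $K^{i,m}\cap K^{m,j}$. The Mayer–Vietoris sequence identifies $\overline{\mathcal H}(i,j)$ naturally with
$$\ker\big(H_0(K^{i,m}\cap K^{m,j})\to H_0(K^{i,m})\oplus H_0(K^{m,j})\big),$$
which is the cycle space of $\Gamma(i,j)$.

Choose a spanning forest in each graph, and use the fundamental cycles as a basis. The coordinates of any cycle are then its coefficients on the non-forest edges.

Increasing $j$ gives a graph morphism $f:\Gamma\to\Gamma'$ that is the identity on left vertices. For a fundamental cycle $z$ of $\Gamma$ and a non-forest edge $e'$ of $\Gamma'$, the corresponding matrix entry is
$$\sum_{e\in f^{-1}(e')}z_e. \tag{4}$$
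All edges in this sum start at the left endpoint $u(e')$ of $e'$. The simple cycle $z$ uses either no edge at $u(e')$, or two edges with opposite signs. So the entry lies in $\{0,1,-1\}$. Decreasing $i$ is symmetric.

(ii) Suppose that both cycle spaces have dimension at most $d$. We bound the number of possible matrices (4).

In $\Gamma$, mark the endpoints of the non-forest edges and the vertices $u(e')$. There are at most $3d$ marked vertices. Label the left half of each edge of $f^{-1}(e')$ by the index of $e'$. Each half-edge receives at most one label, and (4) is the net outflow of $z$ through the half-edges with that label.

Repeatedly delete unmarked vertices of degree at most one and suppress unmarked vertices of degree two. Unmarked vertices meet only forest edges, and deleted edges lie on no cycle. These operations therefore preserve the spanning forest property, the fundamental cycles and the outflows.

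At the end, every unmarked vertex has degree at least three. A forest has no more such vertices than leaves, so there remain at most $6d$ vertices and $7d$ edges. Each edge is described by its ordered endpoints, its two half-edge labels in $\{0,\dots,d\}$, and its index among the non-forest edges, with $0$ for a forest edge. Together with the size of the matrix, these data determine (4). There are thus $d^{O(d)}$ possible matrices.

A module on an $n\times n$ grid is determined by its dimensions and fewer than $2n^2$ such matrices. The bound follows. ∎

*Proof of Corollary 11.* Apply (3) to the windows $J_l=[l,M-5+l]$, $1\le l\le5$, and to the five subspaces associated with a pair of $s\times s$ matrices. The resulting module $F$ vanishes at lengths at most $M-5$. It also vanishes on all windows $[i,6]$ and $[6,j]$.

Suppose that $F$ is $1$-realisable, or is the restriction of some $\mathcal H_1(\theta)$ to $M$ chosen scales. Let $m$ be the sixth of these scales. Then $F$ agrees with $\overline{\mathcal H}$ on the grid $1\le i\le5$, $M-4\le j\le M$. By Theorem 10, at most $(2s)^{50cs}$ isomorphism classes of modules on this grid can arise in this way.

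The grid contains every $J_l$ and the window $[1,M]$. So the restriction of $F$ determines the pair of matrices up to simultaneous conjugation. Over $\mathbb F_p$ there are at least $p^{2s^2}/|\mathrm{GL}_s(\mathbb F_p)|\ge2^{s^2}$ classes of pairs, and over $\mathbb Q$ there are infinitely many. For large $s$ we have $2^{s^2}>(2s)^{50cs}$, so some $F$ does not arise. ∎
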